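# A COMPUTATIONAL THRESHOLD FOR LEARNING FROM UNPAIRED DEMONSTRATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unpaired demonstrations can determine a transformation while offering no apparent way to compute it. We study an unknown rotation acting on $K$ random Gaussian backgrounds in dimension $d$, with order $d$ independent rows on each side of each demonstration. The background spectrum and the row count define an explicit number $\chi$. When $(K-1)\chi>1$, a non-backtracking iteration finds a matrix correlated with the rotation using $O(\log d)$ matrix products. When $(K-1)\chi<1$, polynomials of degree $d^{1/7}$ have bounded advantage in distinguishing genuine demonstrations from unrelated ones. This threshold can lie far above the statistical one. For backgrounds with $\epsilon d$ weak factors, order $1/\epsilon$ demonstrations are necessary and sufficient for accurate recovery, whereas the low-degree threshold has order $1/\epsilon^2$.

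## 1 INTRODUCTION

A weak factor can be invisible in each of two samples and visible in their union. If the second sample has been rotated, the union can be formed only after guessing the rotation. A correct guess reveals the factor, and an incorrect guess does not. Such a demonstration is strong evidence for checking a transformation, but weak evidence for finding one.

Anonymous (2027) asks what unpaired demonstrations identify, and recovers affine-Gaussian mechanisms from three backgrounds. The accompanying guarantee requires moment errors smaller than every eigenvalue gap of a $d\times d$ matrix. For well-conditioned backgrounds this takes at least order $d^3$ rows, and none of that paper's sampled conditions meets the requirement. Its neural experiments use only a few rows per dimension. We ask what can be learned, and computed, in that regime.

Our demonstrations are

$$X_i\sim\mathcal N(0,\Sigma_i)^{\otimes n},\qquad Y_i\sim\mathcal N(0,O\Sigma_iO^\top)^{\otimes n},\qquad i=1,\dots,K, \tag{1}$$

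with all rows independent given the backgrounds and the orthogonal matrix $O$. Rotations are the part of an affine mechanism that a single Gaussian background cannot reveal. If a noiseless invertible affine map is observed exactly on one reference background, centering and whitening leave precisely an unknown $O$.

We first give an efficient estimator that succeeds when $(K-1)\chi>1$. Here $\chi$ measures the dependence between the eigenvectors of two independent sample covariances of one background.

We then prove a matching lower bound for low-degree polynomials. The two results give an exact exchange rate between rows and backgrounds, for every background spectrum with finitely many values.

Finally, we show that exhaustive search can beat this threshold by an unbounded factor, through the pooling effect described above.

## 2 Task and Related Work

**Observation and risk.** Fix distinct $t_1,\dots,t_M>0$ and positive proportions $h_1,\dots,h_M$ summing to one, with $M\ge2$. The backgrounds are independent copies of $\Sigma=\sum_at_a\Pi_a$. The projections $\Pi_a$ form a uniformly random orthogonal decomposition of $\mathbb R^d$, with deterministic ranks $(h_a+o(1))d$. The matrix $O$ is Haar distributed. We fix $K\ge2$ and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)\setminus\{1\}$. The learner knows $(t_a,h_a)$.

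Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$ and let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product. The sign of $O$ is invisible, so we score an estimate by

$$\operatorname{ov}(Z)=\frac{\langle Z,O\rangle^2}{d\,\|Z\|_F^2}\in[0,1].$$

Let $\mathbb P$ be the law of (1). Let $\mathbb Q$ be the law in which each $Y_i$ comes from a fresh background, so that responses are unrelated to inputs. The low-degree advantage is

$$\operatorname{Adv}_D=\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}},$$

where $f$ is a polynomial in all observed entries. Boundedness for $D\gg\log d$ is the standard low-degree evidence of computational hardness (Hopkins & Steurer, 2017; Kunisky et al., 2019).

**The value of one demonstration.** Let $S=X^\top X/n$ for one background, and let $F$ be its limiting spectral law. For $\operatorname{Im}z>0$, let $w(z)$ be the solution in the upper half-plane of

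$$z=-\frac1w+\frac1\alpha\sum_a\frac{h_at_a}{1+t_aw}. \tag{2}$$

It extends continuously to $(0,\infty)$ (Silverstein & Choi, 1995). If $\alpha<1$, let $w(0)$ be the positive root at $z=0$. Define

$$p_a(x)=\frac{h_at_a}{\alpha x\,|1+t_aw(x)|^2}\quad(x>0),\qquad p_a(0)=\frac{h_a}{(1-\alpha)(1+t_aw(0))}\quad(\alpha<1).$$

Ledoit & Péché (2011) show that, for bounded continuous $f$,

$$\operatorname{tr}\big(\Pi_af(S)\big)\to\int fp_a\,dF,\qquad \int\frac{p_a(x)}{z-x}\,dF(x)=\frac{h_a}{z(1+t_aw(z))}. \tag{3}$$

Thus $p_a(x)$ is the average weight that sample eigenvectors near $x$ place on the $a$th population eigenspace. Put

$$\omega_{ab}=\int p_ap_b\,dF,\qquad \boxed{\;\chi=\sum_{a,b}\frac{\omega_{ab}^2}{h_ah_b}-1,\qquad \mathcal R=(K-1)\chi.\;} \tag{4}$$

The matrix $\omega$ is a positive semidefinite joint distribution with marginals $h$. Choose an orthonormal basis $\psi_1,\dots,\psi_{M-1}$ of the mean-zero functions in $L^2(h)$ such that $\sum_b\omega_{ab}\psi_p(b)=\rho_ph_a\psi_p(a)$. Then $0\le\rho_p\le1$ and $\chi=\sum_p\rho_p^2$.

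**Relation to prior work.** The closest result is the affine recovery theorem of Anonymous (2027). It allows a larger mechanism class, but gives neither a threshold nor a guarantee at $n\asymp d$. Botvinick-Greenhouse & Yang (2026) identify diffeomorphisms from exact distribution pairs. Han et al. (2023) align two sample covariances under a permutation. Chizewer et al. (2026) match tensors under orthogonal and unitary actions at inverse-polynomial noise. Yang et al. (2026) find spectral thresholds for pooling spiked views whose coordinates are already aligned.

We use several established ideas. Bun et al. (2018) study eigenvector overlaps between independent sample covariances. Non-backtracking estimators come from community detection (Krzakala et al., 2013), and Bordenave & Collins (2024) combine non-backtracking words with Haar integration. Our moment bound uses the calculus of Collins & Śniady (2006). Nearly orthogonal invariant bases for low-degree bounds appear in Kunisky et al. (2024), and counting invariants by cyclic words is familiar from Aharony et al. (2004). The pooling argument rests on the spiked covariance transition (Baik et al., 2005; Baik & Silverstein, 2006).

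## 3 When Can Context Be Used Efficiently?

### 3.1 Constructive recovery

For each $p$ with $\rho_p>0$, let $f_p=\rho_p^{-1/2}\sum_a\psi_p(a)p_a$. Let $a_{ip}$ and $b_{ip}$ be the traceless parts of $f_p(X_i^\top X_i/n)$ and $f_p(Y_i^\top Y_i/n)$, scaled so that $\operatorname{tr}a_{ip}^2=\operatorname{tr}b_{ip}^2=1$. Demonstration $i$ acts on $d\times d$ matrices by

$$\mathcal B_iZ=\sum_p\rho_p\,b_{ip}Za_{ip}.$$

Draw a matrix $\Xi$ of independent standard Gaussians. With $\ell=\lceil15\log d/\log\mathcal R\rceil$, compute

$$Z_i^{(1)}=\mathcal B_i\Xi,\qquad Z_i^{(k+1)}=\mathcal B_i\sum_{j\ne i}Z_j^{(k)},\qquad \widehat Z=\sum_iZ_i^{(\ell)}. \tag{5}$$

This takes $2K$ eigendecompositions and $O(\log d)$ matrix products.

**Theorem 3.1** (Recovery above the threshold)**.** *If $\mathcal R>1$, then*

$$\lim_{\eta\downarrow0}\ \liminf_{d\to\infty}\ \mathbb P\{\operatorname{ov}(\widehat Z)\ge\eta\}=1.$$

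*The test $\|\widehat Z\|_F^2>\mathcal R^{2\ell}/d$ distinguishes $\mathbb P$ from $\mathbb Q$ with errors tending to zero.*

*Proof sketch.* Each step multiplies the component along $O$ by about $\mathcal R$. A diagram expansion shows that, after $\ell$ steps, the Hilbert–Schmidt norm of the whole iteration has the same order as this component. Appendix A.3 gives the proof.

Nonzero overlap improves prediction on an unseen background.

**Corollary 3.2** (Query prediction)**.** *Suppose $\mathcal R>1$, and scale $\widehat Z$ so that $\|\widehat Z\|_F^2=d$. Let $\Gamma$ be the traceless part of a fresh background covariance. For some constant $c>0$,*

$$\mathbb E\big\|c\,\widehat Z\Gamma\widehat Z^\top-O\Gamma O^\top\big\|_F^2\le\big(1-2c^2+o(1)\big)\|\Gamma\|_F^2.$$

*Proof.* Invariance gives $\mathbb E\Gamma_{jk}\Gamma_{lm}=v(\delta_{jl}\delta_{km}+\delta_{jm}\delta_{kl}-\frac2d\delta_{jk}\delta_{lm})$, with $v=\|\Gamma\|_F^2/((d-1)(d+2))$. Hence

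$$\mathbb E\langle\widehat Z\Gamma\widehat Z^\top,O\Gamma O^\top\rangle=(\mathbb E\operatorname{ov}(\widehat Z)+o(1))\|\Gamma\|_F^2,\qquad \mathbb E\|\widehat Z\Gamma\widehat Z^\top\|_F^2\le(2+o(1))\|\Gamma\|_F^2.$$

Take $c=\frac12\liminf\mathbb E\operatorname{ov}(\widehat Z)$ and expand the square. □

### 3.2 The matching barrier

**Theorem 3.3** (Low-degree lower bound)**.** *If $\mathcal R<1$ and $D\le d^{1/7}$, then $\operatorname{Adv}_D=O(1)$.*

*Proof sketch.* The advantage is controlled by the correlation between two posterior samples of the backgrounds. Their eigenspace overlaps converge to $\omega$. Averaging over $O$ retains only invariant polynomials, which are indexed by collections of words. Words of length $k$ carry total weight of order $\mathcal R^k$. Appendix A.4 gives the proof.

## 4 Identification Below the Computational Threshold

Consider factor backgrounds

$$\Sigma_i=I+\beta\Pi_i,\qquad \operatorname{rank}\Pi_i=r=\lfloor\epsilon d\rfloor,\qquad\beta>-1. \tag{6}$$

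For small $\epsilon$, the factors separate from the sample spectrum when the number of rows exceeds approximately $d/\beta^2$. We take $n$ below this value and $2n$ above it.

**Theorem 4.1** (Quadratic gap in the number of demonstrations)**.** *Fix $\alpha\ne1$ and $\beta>-1$ with $\frac12<\alpha\beta^2<1$, and fix $0<\delta<1$. There are constants $c,C,\epsilon_0>0$ such that the following hold for every fixed $\epsilon<\epsilon_0$.*

1. *If $K\ge C/\epsilon$, exhaustive search attains overlap at least $1-\delta$ with probability tending to one. It also distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing errors.*
2. *Every estimator has expected overlap at most $K\epsilon+o(1)$.*
3. *We have $c\epsilon^2\le\chi\le C\epsilon^2$. The threshold of Theorems 3.1 and 3.3 therefore lies at $K\asymp1/\epsilon^2$.*

*Proof sketch.* Pool each input with its response after undoing a candidate rotation. The correct candidate produces $r$ outlying eigenvalues. An incorrect candidate does so with probability $e^{-\Omega(\epsilon d^2)}$ per demonstration, and a net has $e^{O(d^2)}$ candidates. Without pooling, sample eigenvectors place weight only $O(\epsilon)$ on the factors. Appendix A.5 gives the proof.

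## 5 Discussion and Limitations

Rows and backgrounds enter efficient learning through the single product $(K-1)\chi$. Identification follows a different rule, because a candidate operator allows evidence to be pooled across the two sides of a demonstration. A learner's failure to use its context therefore need not mean that the context is ambiguous.

Theorem 3.3 concerns testing by low-degree polynomials. It does not exclude every polynomial-time algorithm. Theorem 3.1 gives nonvanishing overlap, without claiming the best constant. Its proof uses only rotational invariance, bounded features, and the correlations (11), so it also applies to noisy or non-Gaussian demonstrations with those properties. We do not treat $\mathcal R=1$, $\alpha=1$, or an unknown noise covariance. The exact statistical threshold for a general spectrum remains open.

## A Complete Proofs and Technical Details

Constants $c,C$ do not depend on $d$ and may change between lines. We use concentration for Gaussian vectors, for Haar matrices, and for convex Lipschitz functions of independent signs (Ledoux, 2001).

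### A.1 Sample overlaps and posterior overlaps

Say that a random quantity *converges exponentially* if every fixed deviation from its limit has probability at most $e^{-cd}$ for large $d$.

Since $\alpha\ne1$, there is a compact interval $I_0\subset(0,\infty)$ whose interior contains the positive part of the support of $F$. It can be chosen to contain all nonzero eigenvalues of $S$ with probability $1-e^{-cd}$. These eigenvalues are almost surely simple. Normalized traces of fixed polynomials in the sample covariances and the $\Pi_a$ converge exponentially, by asymptotic freeness and Gaussian concentration. Polynomial approximation extends this to continuous functions on $\{0\}\cup I_0$.

Taking imaginary parts in (2) gives

$$h_a|t_aw|^2\le\alpha|1+t_aw|^2. \tag{7}$$

This persists on the positive real axis. Hence $|1+t_aw|$ is bounded below, and $p_a$ is continuous on $I_0$.

**Lemma A.1** (Overlap limits)**.** *The following limits hold exponentially.*

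*(i) If $S,S'$ are independent sample covariances of one background, and $f,g$ are continuous on $\{0\}\cup I_0$, then*

$$\operatorname{tr}f(S)g(S')\to\sum_ah_a^{-1}\int fp_a\,dF\int gp_a\,dF.$$

*(ii) If $\Sigma'=\sum_at_a\Pi_a'$ is an independent draw from the posterior of $\Sigma$ given $X$, then $\operatorname{tr}\Pi_a\Pi_b'\to\omega_{ab}$.*

*Proof.* By symmetry, $\mathbb E[f(S)\mid\Sigma]$ is scalar on each eigenspace of $\Sigma$. Conditional independence, (3), and concentration give (i).

For (ii), let $E_S$ be the orthogonal projection onto the matrices that are functions of $S$. We first prove that, exponentially,

$$\operatorname{tr}\big(E_S\Pi_a-p_a(S)\big)^2\to0. \tag{8}$$

Drop the index $a$, and let $(x_j,u_j)$ be the eigenpairs of $S$. The measure $d^{-1}\sum_{j,k}\langle u_j,\Pi u_k\rangle^2\delta_{(x_j,x_k)}$ has moments $\operatorname{tr}(\Pi S^l\Pi S^m)$. It therefore converges weakly, with exponentially small deviation probabilities, to a deterministic measure $\nu$.

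Put $z=x+i\eta$ and $G=(z-S)^{-1}$. Write $\overline{\operatorname{tr}}$ for limiting traces, and let $\theta=1+\alpha^{-1}\overline{\operatorname{tr}}(SG)$. Gaussian integration by parts in the first factor of $S=X^\top X/n$ gives

$$\overline{\operatorname{tr}}(\Pi SG)=\theta t\,\overline{\operatorname{tr}}(\Pi G),$$

$$\overline{\operatorname{tr}}(\Pi SG\Pi G^*)=\theta t\,\overline{\operatorname{tr}}(\Pi G\Pi G^*)+\frac t\alpha\,\overline{\operatorname{tr}}(SG\Pi G^*)\,\overline{\operatorname{tr}}(\Pi G^*).$$

Substitute $SG=zG-I$. The first identity and (3) give $g:=(z-\theta t)^{-1}=[z(1+tw)]^{-1}$. The second becomes

$$\int\frac{d\nu(y,y')}{(z-y)(\bar z-y')}=h|g|^2\left[1+\frac t\alpha\int\frac{y\,p(y)}{|z-y|^2}\,dF(y)\right].$$

Multiply by $\eta/\pi$, integrate over $x\in I_0$, and let $\eta\downarrow0$. On the left, the resulting kernel has modulus at most one and tends to $\mathbf 1\{y=y'>0\}$ on the support of $\nu$. On the right, $ht|g|^2/\alpha\to p(x)/x$ uniformly on $I_0$. Thus

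$$\nu\{y=y'>0\}=\int_{I_0}p^2\,dF.$$

The diagonal of $I_0^2$ is closed, so $d^{-1}\sum_{x_j>0}\langle u_j,\Pi u_j\rangle^2\le\int_{I_0}p^2\,dF+o(1)$. If $\alpha<1$, the kernel of $S$ contributes $(1-\alpha)p(0)^2+o(1)$ to $\operatorname{tr}(E_S\Pi)^2$, by (3). Hence $\operatorname{tr}(E_S\Pi)^2\le\int p^2\,dF+o(1)$. Both $\operatorname{tr}\Pi p(S)$ and $\operatorname{tr}p(S)^2$ tend to $\int p^2\,dF$. Expanding the square proves (8). It also holds for $\Pi_b'$, because $(\Sigma',X)$ and $(\Sigma,X)$ have the same law.

The posterior is invariant under conjugation by orthogonal matrices $U$ commuting with $S$. A uniform such $U$ consists of independent signs and a Haar matrix on the kernel of $S$. The function $U\mapsto\|\Pi_aU\Pi_b'\|_F$ is convex and 1-Lipschitz. So $\operatorname{tr}(\Pi_aU\Pi_b'U^\top)$ concentrates exponentially around its mean, which is $\operatorname{tr}(E_S\Pi_a\cdot E_S\Pi_b')$. By (8), this mean tends to $\omega_{ab}$. □

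### A.2 A Haar moment bound

Let $c_1,\dots,c_N$ be symmetric and traceless, with $\operatorname{tr}c_j^2\le1$ and $\|c_j\|\le B$, where $B\ge1$. Each matrix has two index *slots*. Let $\iota$ match the two slots of each matrix. For a perfect matching $\pi$ of the slots, let $\Delta_\pi$ be the tensor that equates matched indices.

The cycles of $\pi\cup\iota$ partition the matrices into *blocks*. A block of size two is a *pair*. Define

$$e(\pi)=\tfrac12\sum_{\text{blocks}}|\text{size}-2|=\tfrac N2-\#\{\text{blocks of size}\ge2\}.$$

At most $6e(\pi)$ matrices lie outside pairs. For $0<\delta\le1$, put

$$\Gamma_\pi=\prod_{\text{pairs }\{j,k\}}\big(|\operatorname{tr}c_jc_k|+\delta\big),\qquad\Lambda=2N^2B^6\delta^{-2}.$$

**Lemma A.2** (Weighted Haar expansion)**.** *Let $V$ be Haar orthogonal and suppose $\Lambda\le d/2$. Then $\mathbb E\bigotimes_jVc_jV^\top=\sum_\pi\kappa_\pi\Delta_\pi$, where, with $e=e(\pi)$,*

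$$|\kappa_\pi|\le d^{-N/2-e}\,\Gamma_\pi\min\{4\Lambda^e,\ C_{e,B}+4\Lambda^{e+1}/d\}. \tag{9}$$

*If $e=0$, then also*

$$\Big|d^{N/2}\kappa_\pi-\prod_{\text{pairs}}\operatorname{tr}c_jc_k\Big|\le4\Gamma_\pi\Lambda/d. \tag{10}$$

*Proof.* The expectation is the orthogonal projection of $\bigotimes_jc_j$ onto the invariant tensors, which are spanned by the $\Delta_\pi$. A *switch* re-pairs two edges of a matching. If $|\pi,\sigma|$ is the least number of switches from $\pi$ to $\sigma$, then $\langle\Delta_\pi,\Delta_\sigma\rangle=d^{N-|\pi,\sigma|}$. Inverting this Gram matrix by a Neumann series gives

$$\kappa_\pi=d^{-N}\sum_{\pi=\sigma_0\ne\sigma_1\ne\dots\ne\sigma_k=\sigma}(-1)^kd^{-L}\Big\langle\Delta_\sigma,\bigotimes_jc_j\Big\rangle,\qquad L=\sum_j|\sigma_{j-1},\sigma_j|.$$

There are at most $(2N^2)^L$ chains of total length $L$, so the series converges.

The last inner product is a product of traces over the blocks of $\sigma$. It vanishes if there is a singleton block. Otherwise its modulus is at most

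$$d^{N/2-e(\sigma)}B^{6e(\sigma)}\prod_{\text{pairs of }\sigma}|\operatorname{tr}c_jc_k|.$$

A switch touches at most two blocks, so at most $2L$ pairs of $\pi$ are lost along the chain. The product over pairs is therefore at most $\delta^{-2L}\Gamma_\pi$.

A switch changes $e$ by $0$ or $\pm1$. Hence $u=L+e(\sigma)$ belongs to $e(\pi)+\{0,1,\dots\}$. The chains with a given $u$ contribute at most $2d^{-N/2}\Gamma_\pi(\Lambda/d)^u$. Summing over $u\ge e$ gives the first bound in (9). Summing over $u\ge e+1$ gives the error terms in the second bound and in (10).

If $u=e$, every switch lowers $e$. Such a switch merges two singletons or splits a block of size at least four, so it never touches a pair. These chains involve at most $6e$ matrices, and their number is bounded in terms of $e$. For $e=0$, only the empty chain remains. □

### A.3 Recovery above the threshold

*Proof of Theorem 3.1.* Replacing $b_{ip}$ by $O^\top b_{ip}O$ and $\Xi$ by $O^\top\Xi$, we may assume $O=I$. The $f_p$ are orthonormal and centered in $L^2(F)$, and $\int f_pp_a\,dF=\rho_p^{1/2}h_a\psi_p(a)$. By Lemma A.1(i), with probability tending to one the features have bounded norm and

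$$\operatorname{tr}a_{ip}a_{iq},\ \operatorname{tr}b_{ip}b_{iq}=\mathbf 1_{p=q}+o(1),\qquad\operatorname{tr}a_{ip}b_{iq}=\rho_p\mathbf 1_{p=q}+o(1). \tag{11}$$

Conjugating all features of demonstration $i$ by a fresh Haar matrix $V_i$ preserves their law. We condition on features satisfying (11) and take expectations over the $V_i$.

Put $\chi_i=\sum_p\rho_p\operatorname{tr}a_{ip}b_{ip}$, and let $\lambda$ be the Perron root of the matrix $(\chi_j\mathbf 1_{i\ne j})$. Then $\lambda\to\mathcal R$ and the Perron vector tends to a constant vector. Uniformly in $k$,

$$\zeta_k:=\sum_{i_1\ne i_2\ne\dots\ne i_k}\chi_{i_1}\cdots\chi_{i_k}\asymp\lambda^k. \tag{12}$$

A *word* $\mathbf u$ is a sequence of labels $(i,p)$ in which consecutive *colors* $i$ differ. Write $a_{\mathbf u},b_{\mathbf u},\rho_{\mathbf u}$ for the ordered products. Iteration (5) gives $\widehat Z=\mathcal M\Xi$, where $\mathcal MZ=\sum_{|\mathbf u|=\ell}\rho_{\mathbf u}b_{\mathbf u}Za_{\mathbf u}^\top$. With $\Omega=I/\sqrt d$,

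$$\mathfrak m:=\langle\Omega,\mathcal M\Omega\rangle=\frac1d\sum_{\mathbf u}\rho_{\mathbf u}\operatorname{Tr}(b_{\mathbf u}a_{\mathbf u}^\top),\qquad\|\mathcal M\|_{\rm HS}^2=\sum_{\mathbf u,\mathbf v}\rho_{\mathbf u}\rho_{\mathbf v}\operatorname{Tr}(a_{\mathbf u}a_{\mathbf v}^\top)\operatorname{Tr}(b_{\mathbf u}b_{\mathbf v}^\top).$$

We will prove

$$\mathbb E\,\mathfrak m^k=(1+o(1))\zeta_\ell^k\quad(k=1,2),\qquad\mathbb E\|\mathcal M\|_{\rm HS}^2\le C\lambda^{2\ell}. \tag{13}$$

**Diagrams.** Each quantity in (13) is a sum over labelings of $L\in\{\ell,2\ell\}$ *positions*. Each position carries one $a$ and one $b$. Let $\gamma$ match the slots that are contracted in the traces. Each trace has two *seam* edges of $\gamma$, which join the ends of its two word products. Let $\tau$ match each slot of an $a$ with the corresponding slot of the $b$ at the same position. It commutes with $\iota$ and $\gamma$.

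Apply Lemma A.2 to each color, with $\delta=\ell^{-2}$, so that $\Lambda\le C\ell^6$. The result is a sum over matchings $\pi$ of all slots and over labelings whose color is constant on each block of $\pi$.

Call the cycles of $\pi\cup\gamma$ *loops*, and measure their length in $\gamma$-edges. Each loop contributes a factor $d$. Let $s$ count the loops of length one, and put

$$g=e(\pi)+\tfrac12\sum_{\text{loops of length}\ge3}(\text{length}-2)\in\tfrac12\mathbb Z.$$

The loop lengths sum to $2L$. Together with (9), this shows that the total power of $d$ is $d^{s/2-g}$, before the normalizations in $\mathfrak m$. A loop of length one forces adjacent matrices to have the same color. It must therefore use a seam, and there are at most two such loops per trace.

**Counting diagrams.** Call a slot *irregular* if its block has size at least three or its loop has length at least three. There are at most $12g$ irregular slots. At every other slot $x$,

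$$\pi\iota x=\iota\pi x,\qquad\pi\gamma x=\gamma\pi x. \tag{14}$$

Walking around each trace, we can reconstruct $\pi$ from one initial value and its values just after irregular slots. Hence at most $(4L)^{24g+2}$ matchings have a given $g$.

**Summing labels.** Call a position *aligned* if $\pi=\tau$ on its slots. Let $J$ be the set of other positions. Let $\mathcal W(\pi)$ be the sum of $\Gamma_\pi\prod_{\text{positions}}\rho_p$ over admissible labelings. We claim that

$$\mathcal W(\pi)\le C^{g+1}\lambda^Lq^{|J|},\qquad q=\mathcal R^{-1/5}. \tag{15}$$

By (14), alignment passes from one position to the next unless a slot between them is irregular. The words therefore split into at most $C(g+1)$ runs, each either aligned or contained in $J$. Drop the requirement that colors differ across the boundaries of runs. By (12) and $\delta\ell\to0$, an aligned run of length $k$ contributes at most $C\lambda^k$.

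On $J$, draw one edge for each pair block. The components are paths and cycles, and the color is constant on each. At most $6g$ positions have no edge. Every other one-position component is *crossed*, meaning that $\pi=\tau\iota$ on its slots. Two consecutive crossed positions have an irregular slot between them, since otherwise (14) would close their two $b$ matrices into a complete trace. Thus at most $|J|/2+C(g+1)$ components have one position. There are consequently at most $3|J|/4+C(g+1)$ components in all.

Fix the color of a component with $k\ge2$ positions. Keep a spanning path and the weights $\rho_p$ at its two ends. Bound the other weights by one and any remaining edge by $1+\delta$. By (11), each edge matrix is entrywise at most $I+o(1)$. The sum over feature labels is therefore at most $(1+o(1))^k\sum_p\rho_p^2=(1+o(1))^k\chi$. A crossed position contributes $\chi+o(1)$, and a position without an edge contributes at most $M$.

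Color the components in order of first appearance. A component has at most $K-1$ choices, unless it first appears at the start of a run. So $J$ contributes at most $C^{g+1}((1+o(1))\mathcal R^{3/4})^{|J|}$. Since $\lambda\to\mathcal R>1$, this proves (15).

Combining these estimates, the diagrams with given $g,s$ and with $|J|\ge j$ contribute at most

$$\lambda^Lq^j\,\ell^{C(g+1)}d^{s/2-g}. \tag{16}$$

**The signal.** The quantity $\mathfrak m^k$ has an additional factor $d^{-k}$, and $s\le2k$. By (16), all diagrams together contribute $o(\lambda^L)$, except those with $g=0$ and $s=2k$. In that case $\pi=\gamma=\tau$ at the seams, and (14) gives $\pi=\tau$ everywhere. By (10), this diagram contributes $(1+o(1))\zeta_\ell^k$.

**The norm.** Here $s\le4$. By (16), the diagrams with $g>s/2$ contribute $o(\lambda^{2\ell})$. So do those with no aligned position, because $q^\ell\le d^{-3}$.

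In each remaining diagram, the $2\ell$ positions lie on a circle and $J$ is a union of proper maximal arcs. We show that $g=s/2$ and that every arc contains a seam in its interior.

Delete the aligned positions. Close each arc by joining its end slots to their images under $\tau$. This gives a matching $\gamma'$ on the slots of $J$, and $\iota\cup\gamma'$ has one cycle per arc. The loops meeting $J$ become the cycles of $\pi\cup\gamma'$, with each closing edge representing two edges of $\gamma$. All deleted loops have length two, and all deleted blocks are pairs.

Consider a connected component of the cubic graph $\iota\cup\gamma'\cup\pi$. Suppose it has $N'$ matrices, $A'$ arcs, $B'$ blocks, and $L'$ loops. Gluing a disc into each cycle formed by two of the three matchings produces a closed connected surface. Its Euler characteristic is at most two, so $A'+B'+L'\le N'+2$. The component's contribution to $g-s/2$ is at least

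$$\Big(\frac{N'}2-B'\Big)+\Big(\frac{N'+2A'}2-L'\Big)\ge2A'-2\ge0.$$

Since $g\le s/2$, every component is a single arc and contributes zero. An arc without an interior seam has no loop of length one, so all its slots must be regular. The loop through a closing edge then has length two, which gives $\pi=\tau$ at that end. By (14), the end position is aligned, a contradiction.

Thus $g=s/2\le2$, and $J$ consists of at most two arcs, each containing a seam. For $|J|=j$ there are at most $C(j+1)^4$ choices of $J$. The reconstruction argument, applied within its $4j$ slots, leaves at most $C(j+1)^C$ choices of $\pi$. Because $e(\pi)\le2$, the second bound in (9) is a constant. By (15), these diagrams contribute at most

$$C\lambda^{2\ell}\sum_{j\ge0}(j+1)^Cq^j=O(\lambda^{2\ell}).$$

This proves (13).

**Recovery and testing.** By (13), $\mathfrak m/\zeta_\ell\to1$ in probability. Given $\mathcal M$, the variable $\langle\widehat Z,\Omega\rangle$ is centered Gaussian with variance $\|\mathcal M^*\Omega\|_F^2\ge\mathfrak m^2$. Also $\mathbb E\|\widehat Z\|_F^2=\mathbb E\|\mathcal M\|_{\rm HS}^2\le C\lambda^{2\ell}$. Markov's inequality gives the overlap statement. Since $\lambda^\ell=\mathcal R^\ell d^{o(1)}$, the test accepts under $\mathbb P$ with probability tending to one.

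Under $\mathbb Q$, the $a$ and $b$ features may be conjugated by independent Haar matrices. No block then contains both types, and no position is aligned. The same estimates, with $\mathcal R$ in place of $\lambda$, give

$$\mathbb E\|\widehat Z\|_F^2\le d^2\ell^C(q\mathcal R)^{2\ell}\le\mathcal R^{2\ell}d^{-3}.$$

The test therefore rejects with probability tending to one. □

### A.4 The low-degree bound

*Proof of Theorem 3.3.* It suffices to take $D=\lfloor d^{1/7}\rfloor$.

**Passing to posterior samples.** Let $\mathcal F$ be the space of polynomials of degree at most $D$ in the projection entries of each background. Give it the $L^2$ inner product of the prior. Its dimension is at most $(1+Md^2)^{KD}=e^{o(d)}$. Let $\mathsf P$ be the projection onto functions invariant under a common rotation of all backgrounds.

For a polynomial $f$ of degree at most $D$ in $X=(X_i)$, let $\mathcal Ef=\mathbb E[f\mid\Sigma_1,\dots,\Sigma_K]$. Wick's formula shows that $\mathcal Ef\in\mathcal F$. Under $\mathbb Q$, the collections $X$ and $Y$ are independent and identically distributed. Under $\mathbb P$, we have $\mathbb Ef(X)g(Y)=\langle\mathcal Ef,\mathsf P\mathcal Eg\rangle$. Therefore

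$$\operatorname{Adv}_D\le\|\mathcal E^*\mathsf P\mathcal E\|_{\rm HS}=\|\mathsf P\mathcal E\mathcal E^*\mathsf P\|_{\rm HS}.$$

Let $\Sigma'=(\Sigma_i')$ be a posterior sample given $X$. Define $\mathcal A$ on $\mathcal F$ by $\langle\mathcal A\phi,\phi'\rangle=\mathbb E\phi(\Sigma)\phi'(\Sigma')$. The function $\mathcal E^*\phi$ is an orthogonal projection of $\mathbb E[\phi\mid X]$. Hence $0\preceq\mathcal E\mathcal E^*\preceq\mathcal A$, and

$$\operatorname{Adv}_D\le\|\mathcal A\mathsf P\|_{\rm HS}.$$

For a fixed realization of $(\Sigma,\Sigma')$, define $\mathcal A^0$ in the same way, averaging only over independent Haar conjugations of the pairs $(\Sigma_i,\Sigma_i')$. Then $\mathcal A=\mathbb E\mathcal A^0$ and $\|\mathcal A^0\|\le1$. Realizations of total probability $e^{-cd}$ contribute at most $e^{-cd}\sqrt{\dim\mathcal F}=o(1)$ to the Hilbert–Schmidt norm. By Lemma A.1(ii), it suffices to bound $\|\mathcal A^0\mathsf P\|_{\rm HS}$ when all eigenspace overlaps are within a small fixed distance of $\omega$.

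**One background.** Put $m=M-1$, $a_p=\sum_a\psi_p(a)\Pi_a$, and $b_p=\sum_a\psi_p(a)\Pi_a'$. Adjust the coefficients by $o(1)$ so that each family is exactly traceless and orthonormal under $\operatorname{tr}$.

Choose $0<\eta<1$ so that $\tilde\rho_p=\rho_p+\eta$ satisfies $\widetilde{\mathcal R}=(K-1)\sum_p\tilde\rho_p^2<1$. Let $W=\operatorname{diag}(\tilde\rho_p)$ and $\delta=1/D$. We may assume that the matrix $A=(|\operatorname{tr}a_pb_q|+\delta)_{p,q}$ satisfies $\|W^{-1}A\|\le1$.

Let $\mathcal H_k$ consist of the families $T=(T_{\mathbf p})_{\mathbf p\in[m]^k}$ of tensors in $(\mathbb R^d)^{\otimes2k}$ with two properties:

- Every contraction of two slots vanishes.
- The family is invariant under transposing a matrix factor, and under permuting the $k$ factors together with their labels.

Define

$$\phi_T(a)=\Big(\frac{d^k}{2^kk!}\Big)^{1/2}\sum_{\mathbf p}\langle T_{\mathbf p},a_{p_1}\otimes\dots\otimes a_{p_k}\rangle.$$

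These functions, for $k\le D$, span the polynomials of degree at most $D$ in the projections. Indeed, the orthogonal complement of the contraction-free tensors is spanned by tensors containing an identity in two slots. Such a factor produces either $\operatorname{Tr}a_p=0$ or a product $a_pa_q\in\operatorname{span}(I,a_1,\dots,a_m)$, and so lowers the degree.

Apply Lemma A.2 to $\mathbb E\,\phi_T(VaV^\top)\phi_{T'}(VbV^\top)$. Only matchings that join every $a$-slot to a $b$-slot survive, so different values of $k$ are orthogonal. For equal $k$, each surviving contraction is at most $\|T_{\mathbf p}\|\|T'_{\mathbf q}\|$ in modulus.

For such a matching, $e(\pi)$ is the switch distance between $\iota$ on the $a$-slots and the pullback of $\iota$ from the $b$-slots. At most $2^kk!\,k^{2e}$ matchings therefore have $e(\pi)=e$. Each leaves at most $2e$ of the $a$ factors outside pairs. As a matrix in $(\mathbf p,\mathbf q)$, the weight $\Gamma_\pi$ is a permuted tensor product of copies of $A$ and at most $2e$ all-ones matrices. Since $k^2\Lambda/d=O(D^6/d)=o(1)$, inequality (9) gives

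$$\big|\mathbb E\,\phi_T(VaV^\top)\phi_{T'}(VbV^\top)\big|\le4\sum_{e\ge0}\Big(\frac{k^2m^2\Lambda}{\eta^2d}\Big)^e\|W^{\otimes k}T\|\,\|T'\|\le5\|W^{\otimes k}T\|\,\|T'\|. \tag{17}$$

Repeat the calculation with $b=a$ and without $W$. Now $\|A\|^k\le(1+m/D)^D=O(1)$. By (10) and the symmetry of $T$, the leading terms with $e=0$ sum to $\|T\|^2$. All other terms total $O(D^6/d)\|T\|^2$. Hence

$$\mathbb E\,\phi_T(VaV^\top)^2\ge\tfrac12\|T\|^2. \tag{18}$$

**Counting invariants.** By (18), the map $T\mapsto\phi_T$ identifies $\mathcal H=(\bigoplus_{k\le D}\mathcal H_k)^{\otimes K}$ with $\mathcal F$. This identification commutes with rotations. Let $\mathsf W$ multiply each coefficient by the product of the $\tilde\rho_p$ over its labels. Tensoring (17) and (18) gives

$$\|\mathcal A^0\mathsf P\|_{\rm HS}^2\le100^K\operatorname{Tr}\big(\mathsf W^2|_{\mathcal H^{\rm inv}}\big).$$

The invariant subspace is spanned by the projections onto $\mathcal H$ of labeled tensors $\Delta_\pi$. Such a projection vanishes if $\pi$ joins two slots of the same background. Otherwise it is determined by the multiset of words read around the blocks of $\pi$, and it is an eigenvector of $\mathsf W$. Consequently

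$$\operatorname{Tr}\big(\mathsf W^2|_{\mathcal H^{\rm inv}}\big)\le\prod_{\mathbf u}(1-\tilde\rho_{\mathbf u}^2)^{-1},$$

where $\mathbf u$ ranges over nonempty words with distinct consecutive colors. Every $\tilde\rho_{\mathbf u}^2$ is at most $\widetilde{\mathcal R}<1$, and

$$\sum_{\mathbf u}\tilde\rho_{\mathbf u}^2=\frac K{K-1}\sum_{k\ge1}\widetilde{\mathcal R}^k<\infty.$$

The product is therefore a finite constant independent of $d$. □

### A.5 Factor backgrounds

*Proof of Theorem 4.1.* Constants in this proof do not depend on $\epsilon$ or $K$.

**The value of $\chi$.** Let $p$ be the function $p_a$ for the factor eigenspace. There is one correlation, $\rho=\operatorname{Var}_F(p)/(\epsilon(1-\epsilon))$, and $\chi=\rho^2$.

Apply (7) to the eigenvalue $1$. It gives $|\beta w|^2\le\alpha\beta^2|1+w|^2/(1-\epsilon)$. Since $\alpha\beta^2<1$, we obtain $|1+(1+\beta)w|\ge c|1+w|$ for small $\epsilon$. The two functions $p_a$ sum to one $F$-almost everywhere, and the ratio of their formulas gives $p\le C\epsilon$. The same bound holds at zero because $w(0)>0$. Thus $\rho\le C\epsilon$.

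Conversely, (3) gives

$$\operatorname{Cov}_F(p,x)=\lim\big(\operatorname{tr}\Pi S-\epsilon\operatorname{tr}S\big)=\beta\epsilon(1-\epsilon).$$

Cauchy–Schwarz gives $\rho\ge c\epsilon$. This proves part 3.

**Necessity of order $1/\epsilon$ demonstrations.** Reveal the backgrounds and the restriction of $O$ to the span $E$ of all factors. The data give no further information about $O$, so its restriction to $E^\perp$ remains uniform. For $\|Z\|_F=1$, the contribution of $E$ to $\langle Z,O\rangle$ has square at most $\dim E\le Kr$. The contribution of $E^\perp$ is conditionally centered, with variance at most one. Hence $\mathbb E\operatorname{ov}(Z)\le(Kr+1)/d$, proving part 2.

**Outliers after pooling.** We use a standard consequence of Haar concentration and a net on the sphere. If $B$ is a fixed $N\times N$ matrix and $E$ is a uniform orthonormal $k$-frame, then with probability at least $1-2e^{-k}$,

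$$\|E^\top BE-N^{-1}\operatorname{Tr}(B)I\|\le C\|B\|\sqrt{k/N}. \tag{19}$$

Fix an orthogonal candidate $U$ and one demonstration. Stack $X$ and $YU$ into a $2n\times d$ matrix $H$, and put $\widehat C=H^\top H/(2n)$. The two halves have factor projections $\Pi$ and $\Pi'=U^\top O\Pi O^\top U$. Let $\bar\Sigma=I+\frac\beta2(\Pi+\Pi')$.

Read "beyond" as "above" if $\beta>0$ and as "below" if $\beta<0$. Choose

$$1-\delta/8<\theta_1<\theta_2<\theta_3<1\quad\text{with}\quad2\alpha\beta^2\theta_1^2>1,$$

and set

$$s_j=1+\beta\theta_j,\qquad x_j=s_j+\frac{s_j}{2\alpha(s_j-1)}.$$

The $x_j$ are positive and lie successively farther beyond the Marchenko–Pastur bulk for $2n$ white rows. For that model, (2) gives $w(x_j)=-1/s_j$.

Choose a $2r$-dimensional subspace containing the ranges of $\Pi$ and $\Pi'$. Split $H=[H_1,H_2]$ along this subspace and its complement. Given the projections, $H_2$ is standard Gaussian and independent of $H_1$. The Schur complement of the second block of $\widehat C-x_jI$ is

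$$x_j\Big[\frac1{2n}H_1^\top\Big(x_j-\frac{H_2H_2^\top}{2n}\Big)^{-1}H_1-I\Big].$$

The resolvent is orthogonally invariant. With probability tending to one, it has bounded norm and average eigenvalue $1/s_j+O(\epsilon)$. Also $H_1^\top H_1/(2n)=\bar\Sigma+O(\sqrt\epsilon)$ on the chosen subspace. By (19), the bracket equals $\bar\Sigma/s_j-I+O(\sqrt\epsilon)$ in operator norm.

The second block has no eigenvalue beyond $x_j$. By additivity of inertia, $\widehat C$ has as many eigenvalues beyond $x_j$ as $\bar\Sigma$ has beyond $s_j$. This holds for small $\epsilon$ whenever $s_j$ is a fixed distance from the spectrum of $\bar\Sigma$.

For $U=O$, there are therefore $r$ eigenvalues beyond $x_3$ with probability tending to one.

Call $U$ *wrong* if $|\operatorname{tr}(O^\top U)|\le1-\delta/2$. For a wrong candidate, (19) gives

$$\|\Pi+\Pi'\|\le1+\|\Pi U^\top O\Pi\|\le2-\delta/4$$

when $\epsilon$ is small. With probability tending to one, uniformly in $U$, there is then no eigenvalue beyond $x_1$. Under $\mathbb Q$ this conclusion holds for every $U$, because independent projections satisfy $\|\Pi\Pi'\|=O(\sqrt\epsilon)$.

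**The probability of a false acceptance.** Say that $U$ *passes* a demonstration if $\widehat C$ has at least $r$ eigenvalues beyond $x_2$. Write $H$ as a function of a standard Gaussian matrix $G$ and of the background rotations $V$, which we may take in $SO(d)$. Their product law has dimension-free Gaussian concentration in the metric

$$\big(\|G-G'\|_F^2+d\|V-V'\|_F^2\big)^{1/2}.$$

Take a wrong $U$, or any $U$ under $\mathbb Q$. The event that $\|G\|\le C\sqrt d$ and no eigenvalue lies beyond $x_1$ has probability at least $1/2$. Compare a point of this event with a passing point. At least $r$ ordered singular values of $H$ differ by $c\sqrt d$. Mirsky's inequality gives

$$c\sqrt{rd}\le\|H-H'\|_F\le C\|G-G'\|_F+C\sqrt d\,\|V-V'\|_F.$$

By concentration, $U$ passes with probability at most $2e^{-crd}$. It passes all $K$ demonstrations with probability at most $2^Ke^{-cKrd}$.

**Exhaustive search.** Take an operator-norm $\eta$-net of the orthogonal group, of size at most $(3/\eta)^{d^2}$. The separation between $x_2$ and $x_3$ does not depend on $\epsilon$. For a small constant $\eta$, Weyl's inequality therefore shows that the net point nearest to $O$ passes every demonstration with probability tending to one.

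If $K\ge C/\epsilon$, a union bound excludes all wrong net points under $\mathbb P$, and all net points under $\mathbb Q$. Return any candidate that passes every demonstration, and declare the data unrelated if there is none. The returned candidate has overlap greater than $(1-\delta/2)^2\ge1-\delta$. This proves part 1. □
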